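# A Short Proof of the Coverage Theorem for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carè, Garatti and Campi (2017) showed that explicit margins turn the empirical costs of a least squares fit into valid thresholds for a future cost. For $N$ independent and identically distributed observations, the $i$th smallest modified cost bounds the cost of a new independent observation from the same population with probability at least $i/(N+1)$. This paper proves their theorem, with the same constants and no added assumption, by completing one square and counting ranks. The simplification comes from a different conformity score. The same argument gives smaller margins, and it allows for a fixed convex penalty and convex constraint when a minimizer exists and is selected symmetrically.

**Keywords:** least squares, distribution-free mean coverage, conformal prediction, exchangeability, order statistics

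## 1. Introduction

Let $(X_i,Y_i)\in\mathbb R^{n\times d}\times\mathbb R^n$, $i=1,\dots,N$, be independent observations with a common distribution $F$. The least squares estimate $\hat\beta_N$ is a minimizer over $\beta\in\mathbb R^d$ of

$$\sum_{i=1}^N\|Y_i-X_i\beta\|^2, \tag{1}$$

with ties broken by an arbitrary rule. Let $(X_0,Y_0)$ be one more independent draw from $F$. Its *cost* and the *empirical costs* are

$$\mathbf q:=\|Y_0-X_0\hat\beta_N\|^2,\qquad \mathbf q_i:=\|Y_i-X_i\hat\beta_N\|^2,\quad i=1,\dots,N.$$

### 1.1. Goal of this paper: a direct proof of the mean coverage

The terminology is that of Carè, Garatti and Campi (2017), hereafter CGC.

DEFINITION 1 (**distribution-free mean coverage**). *Let $\mathbf c$ be computed from the $N$ observations. The number $\mathbb P\{\mathbf q\le\mathbf c\}$ is the mean coverage of $(-\infty,\mathbf c]$. A lower bound on it that is valid for every $F$ is a distribution-free mean coverage.* ⋆

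The ordered empirical cost $\mathbf q_{(i)}$ can fall short of mean coverage $i/(N+1)$, because $\hat\beta_N$ was chosen to make the empirical costs small. The main theorem of CGC restores this level by adding a margin to each $\mathbf q_i$.

Their proof has three stages.

1. A conformal prediction set is built from the leave-one-out fits and the fit on all $N+1$ observations.
2. The supremum of the cost over this set is bounded by auxiliary statistics. The key bound, their relation (22), is proved in a separate supplement.
3. The auxiliary statistics are compared with the stated ones, through a Schur complement lemma and matrix inequalities that end in a quartic estimate.

The goal here is to obtain the theorem without the last two stages.

### 1.2. Main results of this paper

Give each of the $N+1$ observations the following score. Fit least squares to the other $N$ observations, and take

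$$\text{residual sum of squares of the fit}\;+\;2\times\text{cost of the observation left out}.$$

Call these scores $\mathbf s_0,\dots,\mathbf s_N$, and let $\bar{\mathbf q}_j$ be the modified costs of CGC. Subtracting two scores and completing a square gives the deterministic inequality

$$\mathbf q-\bar{\mathbf q}_j\le\mathbf s_0-\mathbf s_j,\qquad j=1,\dots,N. \tag{2}$$

So $\mathbf q$ can exceed $i$ of the modified costs only if $\mathbf s_0$ exceeds $i$ of the other scores, and symmetry bounds the probability of that event. This proves the main theorem of CGC, restated below as Theorem 1. The proof uses no fit on $N+1$ observations, no constrained maximization and no auxiliary statistics.

Two complements follow, neither of which is needed for Theorem 1. Theorem 2 gives smaller margins and allows for a fixed convex penalty and constraint, provided a minimizer exists and is selected symmetrically. Theorem 3 is the refinement that CGC state in their appendix, reproved here for completeness.

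### 1.3. Other related literature

The problem and the statistics are due to CGC; see also the earlier conference paper Carè et al. (2013). Ranking exchangeable scores is the principle of conformal prediction, Vovk et al. (2005), and its use for this problem is due to CGC. The leave-one-out residual sum of squares also appears, on its own, in Appendix D of CGC, where it gives an *upper* bound on the mean coverage of the unmodified costs. The contribution of the present paper is the combined score and the resulting derivation of (2).

Using curvature to compare the minimizers of two objectives that differ in one observation is a familiar device in algorithmic stability, see Bousquet and Elisseeff (2002) and Shalev-Shwartz and Ben-David (2014, Chapter 13). Ndiaye (2022) and Lee and Zhang (2025) add stability margins to residuals in order to enclose a conformal set. They assume stability bounds that are uniform in the unseen response, which ordinary least squares with unbounded responses does not satisfy in general.

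Pairwise comparisons between the new and the old observations also underlie the jackknife+, Barber et al. (2021), and the tournament correction, Bhattacharyya et al. (2026). Their assumption-free guarantees lose a factor of two in miscoverage. No such loss occurs here, because (2) ties all the comparisons to a single ranking.

### 1.4. Structure of the paper

Section 2 states and discusses the results. Appendix A is the whole proof of Theorem 1. Appendices B and C prove the two complements. No result from the literature is assumed.

### 1.5. Notation

- $a_{(1)}\le\dots\le a_{(N)}$ is the increasing rearrangement of $a_1,\dots,a_N\in\mathbb R\cup\{+\infty\}$.
- $M^\dagger$ is the Moore–Penrose inverse of $M$, and $\|\cdot\|$ is the Euclidean norm.
- For symmetric matrices, $\lambda_{\max}$ is the largest eigenvalue, and $M\prec M'$ ($M\preceq M'$) says that $M'-M$ is positive definite (semi-definite).

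"Completing the square" refers to the inequality

$$x^TMx-2b^Tx\ge-b^TM^{-1}b\qquad(M\succ0), \tag{3}$$

whose two sides differ by $(x-M^{-1}b)^TM(x-M^{-1}b)$.

## 2. Statistics with Distribution-Free Mean Coverage

For $j=0,\dots,N$, put $K_j:=X_j^TX_j$, $v_j:=X_j^\dagger Y_j$ and $h_j:=\|Y_j-X_jv_j\|^2$, so that

$$\mathbf Q_j(\beta):=\|Y_j-X_j\beta\|^2=(\beta-v_j)^TK_j(\beta-v_j)+h_j .$$

For $j=1,\dots,N$, put

$$A_j:=\sum_{\substack{\ell=1\\ \ell\ne j}}^NK_\ell,\qquad g_j:=K_j(\hat\beta_N-v_j).$$

The modified empirical costs are

$$\bar{\mathbf q}_j:=\begin{cases}\mathbf q_j+6\,g_j^TA_j^{-1}g_j,&\text{if }K_j\prec\frac16A_j,\\ +\infty,&\text{otherwise.}\end{cases} \tag{4}$$

The condition in the first line forces $A_j\succ0$. The value there equals $(\hat\beta_N-v_j)^T(K_j+6K_jA_j^{-1}K_j)(\hat\beta_N-v_j)+h_j$, so (4) is exactly definition (3) of CGC.

THEOREM 1 (**distribution-free mean coverage**; Theorem 1 of CGC). *For every distribution $F$,*

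$$\mathbb P\{\mathbf q\le\bar{\mathbf q}_{(i)}\}\ge\frac i{N+1},\qquad i=1,\dots,N.$$

⋆

Appendix A gives the proof. Some comments on it follow.

**a. [origin of the constants]**
Suppose that the cost of the observation left out has weight $w>1$ in the score. When $wK_j\prec A_j$, the computation of Appendix A gives the margin

$$\frac{w^2}{w-1}\;g_j^T(A_j-wK_j)^{-1}g_j .$$

The leading factor is smallest at $w=2$, where it equals $4$. The condition $K_j\prec\frac16A_j$ gives $A_j-2K_j\succ\frac23A_j$, and the constant in (4) arises as $4\cdot\frac32=6$.

**b. [smaller margins, penalties and constraints]**
Keeping the matrix $A_j-2K_j$ leads to the statistics

$$\mathbf q_j^\star:=\begin{cases}\mathbf q_j+4\,g_j^T(A_j-2K_j)^{-1}g_j,&\text{if }K_j\prec\frac12A_j,\\ +\infty,&\text{otherwise.}\end{cases}$$

By point a, $\mathbf q_j^\star\le\bar{\mathbf q}_j$. Moreover, the proof uses optimality only through the quadratic growth of the objective away from its minimizer. Convex penalties and constraints preserve this growth.

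THEOREM 2 (**smaller margins**). *Let $\mathcal B\subseteq\mathbb R^d$ be a convex set and $R:\mathcal B\to\mathbb R$ a convex function, neither depending on the data. Assume that $\sum_{\ell=1}^N\mathbf Q_\ell+R$ attains its minimum on $\mathcal B$ for every data set. Let $\hat\beta_N$ be a minimizer, selected by a measurable rule that ignores the order of the observations, and compute $\mathbf q$, $\mathbf q_j$ and $g_j$ from it. Then, for every $F$,*

$$\mathbb P\{\mathbf q\le\mathbf q^\star_{(i)}\}\ge\frac i{N+1},\qquad i=1,\dots,N.$$

⋆

The proof is in Appendix B. Ordinary least squares is the case $\mathcal B=\mathbb R^d$, $R=0$.

**c. [the auxiliary statistics of CGC]**
The original proof passes through statistics that are slightly sharper than (4). Let $S:=\sum_{\ell=1}^NK_\ell$ and, when $A_j\succ0$, let

$$\gamma_j:=\lambda_{\max}\big(K_j^{1/2}A_j^{-1}K_j^{1/2}\big),\qquad W_j:=K_j+(4+2\gamma_j)K_jA_j^{-1}K_j .$$

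If $A_j\succ0$ and $\gamma_j<1/\sqrt2$, define

$$\tilde{\mathbf q}_j:=(\hat\beta_N-v_j)^T\big[W_j+W_j(2S-W_j)^{-1}W_j\big](\hat\beta_N-v_j)+h_j ,$$

and otherwise set $\tilde{\mathbf q}_j:=+\infty$. Theorem 2 does not cover these statistics, since $\mathbf q_j^\star$ is finite only for $\gamma_j<1/2$.

THEOREM 3 (**auxiliary statistics**; Theorem 4 of CGC). *For the ordinary least squares estimate and every $F$,*

$$\mathbb P\{\mathbf q\le\tilde{\mathbf q}_{(i)}\}\ge\frac i{N+1},\qquad i=1,\dots,N.$$

⋆

Appendix C derives this from the analogue of (2) for the scores of CGC. Their supplement was not consulted, and no novelty is claimed for that computation.

EXAMPLE 1 (**estimating a mean**). *Let $n=d$ and $X_j=I$, so that $K_j=I$, $A_j=(N-1)I$ and $\|g_j\|^2=\mathbf q_j$. Then*

$$\bar{\mathbf q}_j=\Big(1+\frac6{N-1}\Big)\mathbf q_j\quad(N\ge8),\qquad \mathbf q^\star_j=\Big(1+\frac4{N-3}\Big)\mathbf q_j\quad(N\ge4).$$

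*For $N=19$, the window length in the stock price example of CGC, the inflation factor drops from $4/3$ to $5/4$.* ⋆

## A. Proof of Theorem 1

If (1) has several minimizers, then $\sum_{\ell=1}^NK_\ell$ is singular. Every $A_j$ is then singular, and every $\bar{\mathbf q}_j$ is infinite. Hence the event $\{\mathbf q\le\bar{\mathbf q}_{(i)}\}$ does not depend on the tie-break rule, and we may use the minimizer of least norm.

For $j=0,\dots,N$, let

$$\mathbf L_j:=\sum_{\substack{\ell=0\\ \ell\ne j}}^N\mathbf Q_\ell ,$$

and let $\hat\beta^{[j]}$ be its minimizer of least norm. In particular, $\hat\beta^{[0]}=\hat\beta_N$. Define the scores

$$\mathbf s_j:=\mathbf L_j(\hat\beta^{[j]})+2\,\mathbf Q_j(\hat\beta^{[j]}).$$

**Step 1: comparing two scores.** Fix $j\ge1$ and put $u:=\hat\beta^{[j]}-\hat\beta_N$. The identity $\mathbf L_0+\mathbf Q_0=\mathbf L_j+\mathbf Q_j$ and the expansion of $\mathbf Q_j$ about $\hat\beta_N$ give, respectively,

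$$\begin{aligned}\mathbf s_0&=\mathbf L_j(\hat\beta_N)+\mathbf q_j+\mathbf q,\\ \mathbf s_j&=\mathbf L_j(\hat\beta^{[j]})+2\big(\mathbf q_j+2g_j^Tu+u^TK_ju\big).\end{aligned}$$

The quadratic function $\mathbf L_j$ has zero gradient at $\hat\beta^{[j]}$, so

$$\mathbf L_j(\hat\beta_N)-\mathbf L_j(\hat\beta^{[j]})=u^T(A_j+K_0)u\ge u^TA_ju. \tag{5}$$

Subtracting the two scores therefore yields

$$\mathbf s_0-\mathbf s_j\ge\mathbf q-\mathbf q_j+u^T(A_j-2K_j)u-4g_j^Tu. \tag{6}$$

If $K_j\prec\frac16A_j$, then $A_j-2K_j\succ\frac23A_j\succ0$. Completing the square, with $M=\frac23A_j$ and $b=2g_j$ in (3), gives

$$\mathbf s_0-\mathbf s_j\ge\mathbf q-\mathbf q_j-6\,g_j^TA_j^{-1}g_j=\mathbf q-\bar{\mathbf q}_j .$$

Otherwise $\bar{\mathbf q}_j=+\infty$. In both cases (2) holds.

**Step 2: counting.** Fix $i$. For $j=0,\dots,N$, let $E_j$ be the event that $\mathbf s_j$ strictly exceeds at least $i$ of the other scores. When the scores are listed in increasing order, none of the first $i$ has this property. So at most $N+1-i$ of the events occur at once, and $\sum_{j=0}^N\mathbb P(E_j)\le N+1-i$.

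Permuting the $N+1$ observations preserves their joint law and permutes the scores, so the $E_j$ are equally likely.

Finally, if $\mathbf q>\bar{\mathbf q}_{(i)}$, then $\mathbf q>\bar{\mathbf q}_j$ for at least $i$ indices $j$. By (2), $\mathbf s_0>\mathbf s_j$ for each of them. Thus

$$\mathbb P\{\mathbf q>\bar{\mathbf q}_{(i)}\}\le\mathbb P(E_0)\le\frac{N+1-i}{N+1}.\qquad\square$$

## B. Proof of Theorem 2

Add $R$ to every $\mathbf L_j$, let $\hat\beta^{[j]}$ be the minimizer over $\mathcal B$ selected by the given rule, and define $\mathbf s_j$ and $u$ as in Appendix A. Permuting the observations still permutes the scores. In the derivation of (6), only the lower bound in (5) needs a new justification.

The function $\mathbf L_j(\beta)-\beta^TA_j\beta$ is convex on $\mathcal B$. Hence, for $0<t<1$,

$$\begin{aligned}\mathbf L_j(\hat\beta^{[j]})&\le\mathbf L_j\big((1-t)\hat\beta^{[j]}+t\hat\beta_N\big)\\ &\le(1-t)\mathbf L_j(\hat\beta^{[j]})+t\,\mathbf L_j(\hat\beta_N)-t(1-t)\,u^TA_ju .\end{aligned}$$

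Rearranging, dividing by $t$ and letting $t\to0$ gives $\mathbf L_j(\hat\beta_N)-\mathbf L_j(\hat\beta^{[j]})\ge u^TA_ju$. So (6) holds.

When $K_j\prec\frac12A_j$, apply (3) to (6) with $M=A_j-2K_j$ and $b=2g_j$. The result is $\mathbf q-\mathbf q_j^\star\le\mathbf s_0-\mathbf s_j$, which is also true when $\mathbf q_j^\star=+\infty$. Step 2 of Appendix A finishes the proof. □

## C. Proof of Theorem 3

Keep the notation of Appendix A. As there, the tie-break rule is immaterial, because every $\tilde{\mathbf q}_j$ is infinite when $S$ is singular. Let $\hat\beta$ be the minimizer of least norm of $\mathbf L:=\sum_{\ell=0}^N\mathbf Q_\ell$, and set

$$\mathbf m_j:=2\,\mathbf Q_j(\hat\beta^{[j]})-\mathbf Q_j(\hat\beta),\qquad j=0,\dots,N.$$

Apart from singular cases, these are the scores of CGC. By Step 2 of Appendix A, it suffices to prove $\mathbf q-\tilde{\mathbf q}_j\le\mathbf m_0-\mathbf m_j$ for each $j\ge1$ with $A_j\succ0$ and $\gamma:=\gamma_j<1/\sqrt2$.

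The matrices $K_j^{1/2}A_j^{-1}K_j^{1/2}$ and $A_j^{-1/2}K_jA_j^{-1/2}$ have the same eigenvalues. Therefore $K_jA_j^{-1}K_j\preceq\gamma K_j$ and $K_j\preceq\gamma A_j$, and the latter gives $K_j\preceq\frac\gamma{1+\gamma}S$. As in CGC, it follows that

$$2S-W_j\succeq\Big(2-\frac{\gamma(1+4\gamma+2\gamma^2)}{1+\gamma}\Big)S=\frac{(2+\gamma)(1-2\gamma^2)}{1+\gamma}\,S\succ0 .$$

**Lower bound on $\mathbf m_0$.** Put $x:=\hat\beta-\hat\beta_N$. Expanding $\mathbf L$ and $\mathbf L_0$ about their minimizers gives

$$\mathbf L(\hat\beta_N)-\mathbf L(\hat\beta)\ge x^TSx,\qquad \mathbf L_0(\hat\beta)-\mathbf L_0(\hat\beta_N)=x^TSx .$$

Their sum is $\mathbf q-\mathbf Q_0(\hat\beta)\ge2x^TSx$, so

$$\mathbf m_0\ge\mathbf q+2x^TSx. \tag{7}$$

**Upper bound on $\mathbf m_j$.** Put $z:=\hat\beta_N-v_j$, $a:=K_j(z+x)$ and $B:=A_j+K_0$. The gradient of $\mathbf L_j=\mathbf L-\mathbf Q_j$ equals $-2a$ at $\hat\beta$ and vanishes at $\hat\beta^{[j]}$. Hence $y:=\hat\beta^{[j]}-\hat\beta=B^{-1}a$. Since $K_j\preceq\gamma B$ and $B^{-1}\preceq A_j^{-1}$,

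$$\begin{aligned}\mathbf m_j&=\mathbf Q_j(\hat\beta)+4a^Ty+2y^TK_jy\\ &\le\mathbf Q_j(\hat\beta)+(4+2\gamma)\,a^TA_j^{-1}a\\ &=(z+x)^TW_j(z+x)+h_j .\end{aligned} \tag{8}$$

Subtract (8) from (7), and apply (3) with $M=2S-W_j$ and $b=W_jz$:

$$\mathbf m_0-\mathbf m_j\ge\mathbf q-h_j-z^TW_jz+x^T(2S-W_j)x-2(W_jz)^Tx\ge\mathbf q-\tilde{\mathbf q}_j .\qquad\square$$

## References

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021) Predictive inference with the jackknife+. *The Annals of Statistics*, **49**, 486–507.

Bhattacharyya, A., Zhang, B. and Barber, R. F. (2026) Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.

Bousquet, O. and Elisseeff, A. (2002) Stability and generalization. *Journal of Machine Learning Research*, **2**, 499–526.

Carè, A., Garatti, S. and Campi, M. C. (2013) Least squares estimates and the coverage of least squares costs. In *Proceedings of the 52nd IEEE Conference on Decision and Control*.

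— (2017) A coverage theory for least squares. *Journal of the Royal Statistical Society, Series B*, **79**, 1367–1389. doi:10.1111/rssb.12219.

Lee, K. and Zhang, Y. (2025) Leave-one-out stable conformal prediction. In *International Conference on Learning Representations*. arXiv:2504.12189.

Ndiaye, E. (2022) Stable conformal prediction sets. In *Proceedings of the 39th International Conference on Machine Learning*. arXiv:2112.10224.

Shalev-Shwartz, S. and Ben-David, S. (2014) *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

Vovk, V., Gammerman, A. and Shafer, G. (2005) *Algorithmic Learning in a Random World*. New York: Springer.
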